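# On the Equivalence Between Local Ratio, Fractional Local Ratio, Blind Dual Ascent, and Continuous Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda and Rawitz proved that the *primal-dual schema* and the *local ratio technique* are equivalent when every step must meet the approximation ratio on its own. We extend this equivalence, for all covering problems, to three further classes of deterministic algorithms:

1. fractional local ratio algorithms that accept any optimal LP solution;
2. dual ascent algorithms whose ascent observes the weights only through tight constraints, however the result is pruned and analyzed;
3. algorithms that sort the elements by continuous functions of the weights, with zero-weight elements first and ties broken arbitrarily, and then compute a solution from the order alone.

All these classes have the same best ratio, taken as an infimum in the third. We give a min-max formula for it, which turns the integrality gap bound of Bar-Yehuda and Rawitz into an exact value. This value can exceed the gap by a factor linear in the number of elements. The first and third equivalences also hold for maximization, once the rule that turns orders into solutions is fixed.

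**Keywords:** Approximation, Covering Problems, Fixed Points, Local Ratio, Primal-Dual.

## 1 Introduction

### 1.1 Primal-Dual Schema

A primal-dual algorithm for a covering problem raises dual variables until the elements with tight constraints form a feasible solution, and then discards the elements it does not need. The method goes back to Bar-Yehuda and Even [2]. Goemans and Williamson [14] gave a generic version for hitting set problems, and Bertsimas and Teo [7] allowed each step to use an arbitrary valid inequality.

These frameworks are analyzed one step at a time. One shows that no minimal solution oversatisfies the current inequality by more than a factor of $r$. The choice of inequalities matters: Nutov and Koren [24] recently improved on a tight analysis [23] by raising different dual variables at different rates. It is therefore natural to ask what the best choice can achieve, and whether it helps to let the rates depend on the history or on the weights.

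Some restriction is needed here, since with unrestricted rates one can always reach an optimal solution. This was pointed out by Borodin, Cashman, and Magen [8], who proposed the *stack model*, in which the input is revealed item by item. They proved lower bounds in this model for three problems. Kwon, Edmonds, and Borodin [21] improved the bound for Steiner tree from $4/3$ to $2-o(1)$.

### 1.2 Local Ratio Technique

A local ratio algorithm [3, 1] repeatedly subtracts an *$r$-effective* weight function, that is, one for which all minimal solutions are $r$-approximate. Answering a question of Williamson [25], Bar-Yehuda and Rawitz [5] showed that effective weight functions are exactly the left-hand sides of effective inequalities. Their generic local ratio and primal-dual algorithms therefore coincide. They concluded that an integrality gap bounds the ratio of a local ratio analysis from below.

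The *fractional* local ratio technique was introduced by Bar-Yehuda, Halldórsson, Naor, Shachnai, and Shapira [4]. It first solves an LP relaxation, and its weight functions need to be effective only in comparison with that one LP solution. Bar-Yehuda and Rawitz [6] gave its primal-dual counterpart. Thus there are two pairs of equivalent methods, and the fractional pair has been treated as an extension of the standard one.

### 1.3 Our Results

Fix a covering problem and an LP relaxation against which solutions are measured. Taking the integer hull as the relaxation gives the ordinary approximation ratio. Theorem 1 shows that the generic covering algorithms of [5] have the same best ratio as each of the following classes.

*Fractional local ratio.* A fractional algorithm that works with every optimal LP solution can be replaced by a standard one. The ratio is unchanged, and the new weight functions do not depend on the input weights. The replacement takes polynomial time, given a separation oracle, a feasibility test, and weight functions of polynomial encoding length.

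*Blind dual ascent.* These deterministic algorithms may choose any valid inequalities with positive right-hand sides and any step lengths, using the entire history. They may prune the tight elements optimally. During the ascent, however, they see only which constraints become tight, and when. We assume nothing about how their ratio is proved.

*Continuous ranking.* These algorithms see all the weights and have unlimited computing time. They give each element a score that is continuous in the weights, with zero-weight elements scoring lowest. Any procedure that sees only the resulting order then produces the solution. As in [5], the guarantee must hold however ties are broken. For this class the best ratio is an infimum, and the passage to local ratio is not constructive.

Theorem 1 also characterizes the common ratio. A ratio $r$ is impossible exactly when, in some residual instance, a random minimal solution uses *every* element more than $r$ times as much as some fractional solution does. One such example gives a lower bound for all the classes and all choices of valid inequalities.

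For minimum cut on $n$ edges the worst-case value is $\Theta(n)$, although the integrality gap is 1. For survivable network design with requirements up to $k$ it is at least $2k$. Theorem 3 extends the lower bound, with a loss, to algorithms that apply reverse deletion to several rankings and keep the best result.

Theorem 4 treats maximization. It gives a standard local ratio algorithm with ratio $2t$ for independent set in $t$-interval graphs, the problem for which the fractional technique was devised.

Several ingredients have precedents. For packing problems with the greedy rule, our min-max value is essentially the reciprocal of the *local pooling factor* of queueing theory [12, 19]. Its LP-dual description was studied by Li, Boyaci, and Xia [22], so the minimax step itself is not new. For the single ranking "sort by weight", the exact ratio of the greedy algorithm is a classical result [18, 20]. Tight examples for particular primal-dual algorithms are commonly built by making many elements tight at once (see, e.g., [23]), and Lemma 8 makes this idea adaptive. Our use of the ellipsoid method follows Carr and Vempala [9]. To our knowledge, the three equivalences above are new.

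### 1.4 Overview

Section 2 fixes notation and recalls the framework of [5]. Section 3 illustrates the ideas on minimum cut. Section 4 proves the equivalence for covering problems, discusses its hypotheses, and gives applications. Section 5 deals with maximization.

## 2 Preliminaries

Let $E$ be a set of $n$ elements. We identify subsets of $E$ with their incidence vectors, and write $\mathbf 1_L$ when $L\subseteq E$ is used as a weight function. A *covering problem* is a nonempty family $\mathcal F\subseteq 2^E$ of *feasible* sets that is closed under taking supersets. Given $w\in\mathbb R^E_+$, we seek $S\in\mathcal F$ minimizing $w\cdot S$. The minimum is denoted by $\mathrm{Opt}(w)$.

A *relaxation* is a polytope $Q$ with $\operatorname{conv}\mathcal F\subseteq Q\subseteq[0,1]^E$. Let $\mathrm{LP}(w)=\min_{x\in Q}w\cdot x$. An algorithm *has ratio* $r\ge1$ if, for every $w\ge0$, every output $S$ that it may produce satisfies $w\cdot S\le r\cdot\mathrm{LP}(w)$.

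Algorithms know $\mathcal F$ and $Q$, and their running time is unrestricted unless we say otherwise. For a class of instances, one takes the worst case over the class.

### 2.1 Primal-Dual and Local Ratio

A set $L\subseteq E$ describes the residual instance in which the elements outside $L$ have already been taken. Let $\mathcal M(L)$ be the family of inclusion-minimal sets $S\subseteq L$ with $S\cup(E\setminus L)\in\mathcal F$. For nonempty $L$, let $\Delta_L$ be the simplex of nonnegative vectors that vanish outside $L$ and have coordinate sum 1.

An *order* is a list $\pi=(j_1,\dots,j_n)$ of all the elements. Its *final segments* are the sets $\{j_k,\dots,j_n\}$. *Reverse deletion* starts with $E$ and examines $j_n,\dots,j_1$ in turn, deleting an element whenever the remaining set is feasible. We denote the result by $\mathrm{Rev}(\pi)$.

**Lemma 1.** *(i) If $L$ is a final segment of $\pi$, then $\mathrm{Rev}(\pi)\cap L\in\mathcal M(L)$. (ii) If $L\subseteq L'$ and $S\in\mathcal M(L)$, then $S=S'\cap L$ for some $S'\in\mathcal M(L')$.*

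**Proof.** (i) All of $E\setminus L$ is present while $L$ is examined. An element that cannot be deleted from a set cannot be deleted from any subset of it, so the surviving part of $L$ is minimal.

(ii) The set $S\cup(L'\setminus L)$ contains some $S'\in\mathcal M(L')$. Then $S'\cap L\subseteq S$, and $(S'\cap L)\cup(E\setminus L)$ is feasible. By minimality, $S'\cap L=S$. ∎

**Definition 1.** A vector $\delta\ge0$ that vanishes outside $L$ is *$r$-effective for $L$ at* $x\in Q$ if
$$\delta\cdot S\le r\,\delta\cdot x\qquad\text{for all }S\in\mathcal M(L).$$
It is *$r$-effective for $L$* if this holds at every $x\in Q$. The pair $(\mathcal F,Q)$ is *$r$-local* if every nonempty $L$ has an $r$-effective vector in $\Delta_L$.

For $Q=\operatorname{conv}\mathcal F$ this is the effectiveness of [1, 5]. The corresponding valid inequality is $\delta\cdot x\ge\mathrm{LP}(\delta)$.

> **Algorithm LR$(w)$**
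> 1. Let $L\leftarrow E$, and let $\pi$ be the empty list.
> 2. While $L\ne\emptyset$, perform Lines 3 and 4.
> 3. If $w_j>0$ for all $j\in L$: choose $\delta\in\Delta_L$ that is $r$-effective for $L$, let $\epsilon\leftarrow\min\{w_j/\delta_j:\delta_j>0\}$, and let $w\leftarrow w-\epsilon\delta$.
> 4. Choose $j\in L$ with $w_j=0$, append it to $\pi$, and remove it from $L$.
> 5. Return $\mathrm{Rev}(\pi)$.

Reading $\epsilon$ as a dual variable gives the primal-dual form of the algorithm. The ratio bound in the next lemma is that of [5].

**Lemma 2.** *Algorithm LR can be carried out on every input if and only if $(\mathcal F,Q)$ is $r$-local. In that case it has ratio $r$.*

**Proof.** The condition is clearly sufficient. It is necessary because on input $\mathbf 1_L$ the algorithm must choose a vector for $L$.

The input satisfies $w=\sum_k\epsilon_k\delta^k$, where each $\delta^k$ was chosen for a final segment $L_k$ of $\pi$. Let $S$ be the output, and let $x^*\in Q$ be optimal for $w$. By Lemma 1(i),
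$$w\cdot S=\sum_k\epsilon_k\,\delta^k\cdot(S\cap L_k)\le r\sum_k\epsilon_k\,\delta^k\cdot x^*=r\cdot\mathrm{LP}(w).\tag{1}$$
∎

Algorithms LRcov and PDcov of [5], with nonnegative weight functions, differ from LR in two inessential ways. First, they stop as soon as $E\setminus L$ is feasible. From then on $\mathcal M(L)=\{\emptyset\}$, every vector is effective, and the output is already determined.

Second, they may subtract a nonzero function while zero-weight elements remain. On input $\mathbf 1_L$ with $E\setminus L$ infeasible, the first nonzero function they subtract vanishes outside $L$ and is effective for some $L'\supseteq L$. By Lemma 1(ii), it is effective for $L$. Hence Lemma 2 holds for these algorithms too.

### 2.2 Tools

We use Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point. We also use two standard facts.

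**Fact 1 (minimax theorem).** Let $K\subseteq\mathbb R^E$ be a nonempty polytope and let $L\neq\emptyset$. Exactly one of the following holds: some $\delta\in\Delta_L$ satisfies $\delta\cdot v\le0$ for all $v\in K$, or some $v\in K$ satisfies $v_j>0$ for all $j\in L$.

**Fact 2 (ellipsoid method [15, Sections 6.4–6.5]).** Consider a finite system of linear inequalities in $n$ variables, each of encoding length at most $\varphi$. Suppose that a *separation oracle*, given a rational point, returns an inequality of the system that the point violates, if there is one. Then in oracle-polynomial time one can find optimal primal and dual solutions for any rational linear objective with a finite optimum. If the system is infeasible, one can find an infeasible subsystem of polynomial size.

## 3 An Introductory Example: The Minimum Cut Problem

Let $G_\ell$ be the undirected graph with layers $\{s\},V_1,\dots,V_\ell,\{t\}$, where $|V_i|=2$ and consecutive layers are completely joined. It has $n=4\ell$ edges. A set of edges is feasible if its removal separates $s$ from $t$. The path relaxation has integrality gap 1, so the gap gives no reason to expect a bad ratio.

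### 3.1 Primal-Dual and Local Ratio

The edges between a random pair of consecutive layers form a cut that contains each edge with probability $1/(\ell+1)$.

For a second random cut, put one random vertex of each $V_i$ on the side of $s$, independently, and put the other on the side of $t$. Both sides are connected, so this cut is minimal. It contains each edge with probability $1/2$.

Hence, for every $\delta\in\Delta_E$, some cut weighs at most $1/(\ell+1)$ and some minimal cut weighs at least $1/2$. No nonzero weight function is $r$-effective for $E$ when $r<(\ell+1)/2$.

### 3.2 Beyond Effective Steps

So far we have ruled out only one method of analysis. An algorithm might take a bad first step and compensate later. Section 4.3 shows that a blind algorithm cannot do so, because the input may be almost equal to its first weight function.

An algorithm might instead inspect the weights before ordering the edges. Section 4.4 shows that if its scores are continuous and put zero-weight edges first, then some nonzero input gives all edges the same score. On that input every minimal cut is a possible output, and the same bound of $(\ell+1)/2$ applies.

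## 4 Covering Problems

### 4.1 Obstructions

The two random cuts of Section 3 are an instance of the following notion.

**Definition 2.** An *$r$-obstruction* consists of a nonempty set $L\subseteq E$, a point $\mu\in\operatorname{conv}\mathcal M(L)$, and a point $x\in Q$, such that $\mu_j>r\,x_j$ for every $j\in L$.

**Lemma 3.** *$(\mathcal F,Q)$ is $r$-local if and only if it has no $r$-obstruction.*

**Proof.** For each nonempty $L$, apply Fact 1 to $K=\{\mu-rx:\mu\in\operatorname{conv}\mathcal M(L),\ x\in Q\}$. ∎

### 4.2 Fractional Local Ratio

Algorithm **FLR**$(w,x^*)$ receives a point $x^*\in Q$ that is optimal for $w$. It is identical to LR, except that in Line 3 the vector $\delta$ needs to be $r$-effective only at $x^*$. The choice of $\delta$ may depend on both $w$ and $x^*$. By (1), FLR has ratio $r$.

The algorithm is run only at optimal points. A standard fact of multiobjective linear programming [16] lets us reach all of $Q$.

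**Lemma 4.** *For every $x\in Q$ and nonempty $L$, there are $w\ge0$ with support exactly $L$ and a minimizer $x^*$ of $w$ over $Q$, such that $x^*_j\le x_j$ for all $j\in L$. The same holds with "maximizer" and $x_j^*\ge x_j$.*

**Proof.** Let $x^*$ minimize $\sum_{j\in L}u_j$ subject to $u\in Q$ and $u_j\le x_j$ for $j\in L$. Let $\lambda_j\ge0$ be optimal dual multipliers of the latter constraints. By LP duality, $x^*$ minimizes $\sum_{j\in L}(1+\lambda_j)u_j$ over $Q$. Take $w_j=1+\lambda_j$ on $L$ and $w_j=0$ elsewhere. For the second statement, maximize subject to $u_j\ge x_j$. ∎

**Lemma 5.** *If FLR can be carried out for every $w$ and every optimal $x^*$, then there is no $r$-obstruction.*

**Proof.** Given $L$ and $x\in Q$, run FLR on the pair $(w,x^*)$ of Lemma 4. The first vector $\delta$ that it chooses lies in $\Delta_L$ and satisfies
$$\delta\cdot S\le r\,\delta\cdot x^*\le r\,\delta\cdot x\qquad\text{for all }S\in\mathcal M(L).\tag{2}$$
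Thus $\delta\cdot(\mu-rx)\le0$ for all $\mu\in\operatorname{conv}\mathcal M(L)$, so $\mu-rx$ cannot be positive throughout $L$. ∎

Next we make this argument constructive, with no loss in the ratio.

**Lemma 6.** *Let $Q$ be given by a separation oracle for inequalities of encoding length at most $\varphi$. Suppose that a second oracle, given a rational $x\in Q$, returns an affine function $g$ of encoding length at most $\varphi$ with $g(x)\le0$. Then in oracle-polynomial time one can find a convex combination of returned functions that is nonpositive on all of $Q$.*

**Proof.** Let $Q'$ be defined by $0\le u\le1$ and any subset of the inequalities of $Q$. Let $G$ be any nonempty set of functions that the second oracle can return. The value
$$v(Q',G)=\max\{t: u\in Q',\ t\le g(u)\text{ for all }g\in G\}$$
is attained at a vertex of a system in $n+1$ variables. By Cramer's rule there is $\eta=2^{-\mathrm{poly}(n,\varphi)}$, independent of $Q'$ and $G$, such that $v(Q',G)>0$ implies $v(Q',G)\ge\eta$.

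Add to the system for $Q$ the inequalities $g(u)\ge\eta$, for all the finitely many functions that can be returned. For every rational point, one of the two oracles supplies a violated inequality. The enlarged system is therefore infeasible, and Fact 2 yields an infeasible subsystem $(Q',G)$ of polynomial size.

Since $Q\ne\emptyset$, the set $G$ is nonempty. Infeasibility gives $v(Q',G)<\eta$, and so $v(Q',G)\le0$. An optimal dual solution of this explicit LP gives $\lambda_g\ge0$ with $\sum_g\lambda_g=1$ and $\sum_g\lambda_g\,g\le0$ on $Q'\supseteq Q$. ∎

We call an implementation of FLR *efficient* if the following hold:

- it runs in polynomial time, and $r$ is rational;
- membership in $\mathcal F$ and separation over $Q$ take polynomial time;
- each chosen $\delta$ is a multiple of an integer vector, and these integer vectors, the inequalities of $Q$, and $r$ have encoding length polynomial in the size of the unweighted instance.

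**Lemma 7.** *An efficient implementation of FLR that works for all rational $w$ and all rational optimal $x^*$ yields a polynomial-time implementation of LR with the same $r$. The vector chosen in Line 3 depends only on $L$.*

**Proof.** Fix $L$. Given a rational $x\in Q$, compute the pair of Lemma 4 by Fact 2, and run FLR on it. Scale its first vector to a primitive integer vector $a$, and return
$$g(u)=\lfloor r\,a\cdot x\rfloor-r\,a\cdot u.$$
This function has polynomial encoding length, independently of $x$, and $g(x)\le0$. Since $a\cdot S$ is an integer, (2) gives $a\cdot S-r\,a\cdot u\le g(u)$ for all $S\in\mathcal M(L)$ and all $u$.

Now apply Lemma 6. The corresponding convex combination of the vectors $a$ is nonzero and $r$-effective for $L$, and we normalize it. Algorithm LR needs at most $n$ such vectors. Its step lengths solve a triangular linear system in these vectors and $w$, so they have polynomial size. ∎

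### 4.3 Blind Dual Ascent

**Definition 3.** A *blind dual ascent* is a deterministic algorithm of the following form. It maintains a price vector $p\le w$, initially $0$. An element $j$ is *tight* if $p_j=w_j$. The algorithm is told the initial tight set, but not $w$. While the tight set is infeasible, it repeats three steps.

1. It selects a limit $c\in(0,\infty]$ and a direction $\alpha\ge0$. The direction must vanish on the tight set and satisfy $\alpha\cdot S>0$ for all $S\in\mathcal F$.
2. The prices become $p+y\alpha$, where $y$ is the largest number with $y\le c$ and $p+y\alpha\le w$.
3. It is told $y$ and the new tight set.

The loop must end on every input. The algorithm then returns a feasible subset of the tight set, which it may select with full knowledge of $w$.

A direction is the left-hand side of a valid inequality with positive right-hand side, and $y$ is the increase of its dual variable. The definition covers the generic algorithm of [14] whenever its violation oracle and tie-breaking ignore the weights. It also covers the multi-rate algorithm of [24].

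**Lemma 8.** *Suppose that a blind dual ascent has ratio $r$, and let $E\setminus L$ be infeasible. Then its first direction on input $\mathbf 1_L$ is $r$-effective for $L$.*

**Proof.** The first pair $(\alpha,c)$ is the same for all inputs with support $L$. Let $y=\min\{c,1\}$ and $\delta=y\alpha$. Fix $S\in\mathcal M(L)$ and $\eta>0$. We simulate the algorithm first and choose the weights afterwards.

We answer the first step with length $y$. We answer each later step $(\alpha',c')$ with a length $0<y'\le c'$ so small that $y'\alpha'_j\le\eta/n$ for all $j$. At all times we declare the tight set to be
$$(E\setminus L)\cup\{j\in S:p_j>0\}.$$

Each direction vanishes on this set and is positive somewhere on the feasible set $S\cup(E\setminus L)$. Hence each step gives a positive price to a new element of $S$. By minimality, the declared set is feasible exactly when it contains $S$. The simulation therefore ends after at most $|S|$ steps, with $\delta\le p\le\delta+\eta\mathbf 1_L$.

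For the final prices $p$, let $w=p+\eta\mathbf 1_{L\setminus S}$. The support of $w$ is $L$. No element of $L\setminus S$ ever becomes tight. The price of an element of $S$ rises in exactly one step, and reaches its weight exactly at the announced length. So our answers are the true answers on input $w$.

The output on $w$ is a feasible subset of $S\cup(E\setminus L)$, and hence it contains $S$. Therefore
$$\delta\cdot S\le w\cdot S\le r\cdot\mathrm{LP}(w)\le r\,(\mathrm{LP}(\delta)+2\eta n).$$
Letting $\eta\to0$ completes the proof. ∎

For the converse we need effective vectors with a positive lower bound.

**Lemma 9.** *If $(\mathcal F,Q)$ is $r$-local and $E\setminus L$ is infeasible, then $L$ has an $r$-effective vector $\delta\in\Delta_L$ with $\mathrm{LP}(\delta)>0$.*

**Proof.** We use induction on $|L|$. Take an $r$-effective $\delta\in\Delta_L$, and suppose that $\mathrm{LP}(\delta)=0$. Then an element $j$ with $\delta_j>0$ belongs to no member of $\mathcal M(L)$.

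For $X\subseteq L\setminus\{j\}$, the set $X\cup\{j\}$ contains a member of $\mathcal M(L)$ if and only if $X$ does. Hence $\mathcal M(L\setminus\{j\})=\mathcal M(L)\neq\{\emptyset\}$. In particular, $L\setminus\{j\}$ is nonempty and has an infeasible complement. The vector that induction provides for it serves for $L$ as well. ∎

### 4.4 Continuous Ranking

**Definition 4.** A *ranking* is a continuous map $\tau:\mathbb R_+^E\to\mathbb R^E$ such that $w_j=0$ implies $\tau_j(w)\le\tau_i(w)$ for all $i$. An order is *consistent* with $\tau(w)$ if the scores $\tau_j(w)$ are nondecreasing along it. A *decoder* is any map $D$ from orders to $\mathcal F$. The *ranking algorithm* $(\tau,D)$ returns $D(\pi)$ for an arbitrary order $\pi$ consistent with $\tau(w)$.

A score may depend on all the weights, and no inequalities or dual solutions are involved. The next lemma is a form of the Knaster–Kuratowski–Mazurkiewicz lemma. We prove it with the map familiar from Nash's proof of the existence of equilibria.

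**Lemma 10.** *For every ranking $\tau$ and nonempty $L$, there is $\delta\in\Delta_L$ such that every order with final segment $L$ is consistent with $\tau(\delta)$.*

**Proof.** For $w\in\Delta_L$, let $h_j(w)=\max_{i\in L}\tau_i(w)-\tau_j(w)$ if $j\in L$, and $h_j(w)=0$ otherwise. The map
$$w\mapsto\frac{w+h(w)}{1+\|h(w)\|_1}\tag{3}$$
is continuous from $\Delta_L$ to itself, so it has a fixed point $\delta$. At this point $h=\|h\|_1\,\delta$.

Suppose that $h\ne0$, and let $j$ have the highest score in $L$. Then $h_j=0$, and so $\delta_j=0$. Thus $j$ also has the lowest score, which gives $h=0$, a contradiction.

Hence all elements of $L$ have the same score. The elements outside $L$ have weight zero, so they all have the minimum score. ∎

**Lemma 11.** *If some ranking algorithm has ratio $r$, then $(\mathcal F,Q)$ is $r$-local.*

**Proof.** Fix a nonempty $L$, take $\delta$ from Lemma 10, and let $S\in\mathcal M(L)$.

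Consider the input $w=\mathbf 1_{L\setminus S}$, for which $\mathrm{LP}(w)=0$. Let $\pi$ list $E\setminus L$, then $S$, and then $L\setminus S$ by nondecreasing $\tau_j(w)$. This order is consistent with $\tau(w)$, so $w\cdot D(\pi)=0$. It follows that $D(\pi)\cap L\subseteq S$, and by minimality $D(\pi)\cap L=S$.

Since $L$ is a final segment of $\pi$, the same order is consistent with $\tau(\delta)$. Therefore $\delta\cdot S=\delta\cdot D(\pi)\le r\cdot\mathrm{LP}(\delta)$. ∎

In the other direction, we score each element by the time at which its weight runs out.

**Lemma 12.** *For every nonempty $L$, let $\delta^L\in\Delta_L$ have support exactly $L$. Then there is a ranking $\tau$, which is a homeomorphism of $\mathbb R^E_+$, with the following property. If $\pi$ is consistent with $\tau(w)$, then $w$ is a nonnegative combination of the vectors $\delta^L$ over the final segments $L$ of $\pi$.*

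**Proof.** Put $\delta^\emptyset=0$, and for $t\in\mathbb R_+^E$ define
$$W(t)=\int_0^\infty\delta^{\{j\,:\,t_j>s\}}\,ds.$$
If $t$ is nondecreasing along $(j_1,\dots,j_n)$ and we put $t_{j_0}=0$, then
$$W(t)=\sum_{k=1}^n(t_{j_k}-t_{j_{k-1}})\,\delta^{\{j_k,\dots,j_n\}}.\tag{4}$$
Thus $W$ is linear on each of finitely many closed cones that cover $\mathbb R_+^E$, and so it is continuous. Moreover, $W(t)$ has the same support as $t$, and $\|W(t)\|_1=\max_jt_j$.

We show by induction on the size of the support that every $w\ge0$ has exactly one preimage. This is clear for $w=0$. Otherwise, let $L$ be the support of $w$, and let $\epsilon=\min_{j\in L}w_j/\delta^L_j$.

Every $t$ with support $L$ can be written uniquely as $s\mathbf 1_L+t'$, where $s>0$, $t'\ge0$, and the support of $t'$ is a proper subset of $L$. Then $W(t)=s\delta^L+W(t')$. The vector $W(t')$ is nonnegative and vanishes somewhere on $L$. Hence $W(t)=w$ if and only if $s=\epsilon$ and $W(t')=w-\epsilon\delta^L$. By induction, exactly one $t'$ satisfies this.

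So $W$ is a continuous bijection under which bounded sets have bounded preimages. Its inverse $\tau$ is therefore continuous. Since $\tau$ preserves supports, it is a ranking. The stated property is (4). ∎

### 4.5 Equivalence

We now combine the lemmas. The equivalence of the two readings of (a) is the covering theorem of [5].

**Theorem 1.** *Let $\mathcal F$ be a covering problem, $Q$ a relaxation, and $r\ge1$. The following are equivalent.*

- **(a)** *Algorithm LR can be carried out on every input, with $r$-effective weight functions or, equivalently, $r$-effective inequalities.*
- **(b)** *Algorithm FLR can be carried out with parameter $r$ for every $w$ and every optimal $x^*\in Q$.*
- **(c)** *Some blind dual ascent has ratio $r$.*
- **(d)** *For every $r'>r$, some ranking algorithm has ratio $r'$.*
- **(e)** *There is no $r$-obstruction.*

*An efficient implementation of (b) yields a polynomial-time implementation of (a). So does a polynomial-time implementation of (c), provided that feasibility can be tested in polynomial time.*

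**Proof.** By Lemmas 2 and 3, both (a) and (e) say that $(\mathcal F,Q)$ is $r$-local. Clearly (a) implies (b), and (b) implies (e) by Lemma 5.

(a) ⇒ (c). When the set of non-tight elements is $L$, raise the vector of Lemma 9 with $c=\infty$. Finish by reverse deletion, ordering the elements by the time they became tight and placing non-tight elements last. The output consists of tight elements and is an output of LR.

(c) ⇒ (a). If $E\setminus L$ is infeasible, use Lemma 8. Otherwise every vector in $\Delta_L$ is effective.

(a) ⇒ (d). If $E\setminus L$ is feasible, let $\delta^L$ be uniform on $L$. Otherwise take $\delta$ from Lemma 9, and let $\eta=(r'-r)\,\mathrm{LP}(\delta)/n$. For $S\in\mathcal M(L)$,
$$(\delta+\eta\mathbf 1_L)\cdot S\le r\cdot\mathrm{LP}(\delta)+\eta n\le r'\cdot\mathrm{LP}(\delta+\eta\mathbf 1_L).$$
Let $\delta^L$ be the normalization of $\delta+\eta\mathbf 1_L$. In both cases $\delta^L$ is $r'$-effective and has support $L$. Take $\tau$ from Lemma 12. By calculation (1), the algorithm $(\tau,\mathrm{Rev})$ has ratio $r'$.

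(d) ⇒ (e). The inequalities in Definition 2 are strict, so an $r$-obstruction is also an $r'$-obstruction for some $r'>r$. This is excluded by Lemmas 11 and 3.

The claims on running time follow from Lemmas 7 and 8. ∎

**Corollary 2.** *In each of the four classes of Theorem 1, the infimum of the attainable values of $r$ is*
$$\rho(\mathcal F,Q)=\max\Big\{1,\ \sup_{L\ne\emptyset}\ \sup_{\mu\in\operatorname{conv}\mathcal M(L)}\ \sup_{x\in Q}\ \min_{j\in L}\frac{\mu_j}{x_j}\Big\},$$
*where $0/0=0$ and $a/0=\infty$ for $a>0$. If this value is finite, it is attained in (a), (b), and (c).*

In particular, $\rho(\mathcal F,Q)$ is at least the integrality gap of $Q$, which is the bound of [5].

Write $\rho(\mathcal F)$ for $\rho(\mathcal F,\operatorname{conv}\mathcal F)$. It is a lower bound on $\rho(\mathcal F,Q)$ for every $Q$. The uniform vectors show that $\rho(\mathcal F)\le n$ for all $\mathcal F$, while Section 3 gives $\rho(\mathcal F)>n/8$ for a problem with gap 1. That separation is thus the largest possible, up to a constant.

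### 4.6 Discussion

A common way to escape continuity is to run several algorithms and keep the best result. For classes closed under disjoint union, a fixed number of runs gains at most a constant factor.

Let $\mathcal F^m$ be the problem on $m$ disjoint copies of $E$ in which a set must be feasible in every copy.

**Theorem 3.** *Let $\tau^1,\dots,\tau^m$ be rankings for $\mathcal F^m$. Suppose that for every $w$ and all orders $\pi^i$ consistent with $\tau^i(w)$, the lightest of the sets $\mathrm{Rev}(\pi^i)$ weighs at most $r\cdot\mathrm{Opt}(w)$. Then $\rho(\mathcal F)\le1+m(r-1)$.*

**Proof.** Let $r_0=1+m(r-1)$, and suppose that some $L$ has no $r_0$-effective vector in $\Delta_L$. By compactness, there is $\eta>0$ such that
$$\max_{S\in\mathcal M(L)}\delta\cdot S>r_0\,(\mathrm{Opt}(\delta)+\eta)\qquad\text{for all }\delta\in\Delta_L.$$

For $(\delta^1,\dots,\delta^m)\in\Delta_L^m$, let $w$ give copy $i$ the weights $\delta^i/(\mathrm{Opt}(\delta^i)+\eta)$. Apply map (3) to each $\delta^i$, computing $h$ from the scores $\tau^i(w)$ on the $i$th copy of $L$. This is a continuous map from $\Delta_L^m$ to itself. At a fixed point, the argument of Lemma 10 shows that $\tau^i(w)$ is constant on the $i$th copy of $L$, for all $i$ simultaneously.

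Let $S^i\in\mathcal M(L)$ maximize $\delta^i\cdot S$. Choose a consistent order $\pi^i$ that lists copy $i$ as $E\setminus L$, then $S^i$, then $L\setminus S^i$. Reverse deletion treats the copies separately. It therefore keeps $S^i$ in copy $i$, at a weight greater than $r_0$.

Let $o_l<1$ be the optimum of copy $l$ under $w$. For every $i$,
$$w\cdot\mathrm{Rev}(\pi^i)>r_0+\sum_{l\ne i}o_l\ge m(r-1)+\sum_lo_l\ge r\sum_lo_l=r\cdot\mathrm{Opt}(w).$$
This contradicts the hypothesis. ∎

For example, on $m$ copies of $G_\ell$ that share $s$ and $t$, such an algorithm has ratio at least $1+(\ell-1)/(2m)$.

We now explain why the main restrictions in Theorem 1 cannot simply be dropped.

*Continuity.* Give score 0 to the zero-weight elements and to an optimal solution, and score 1 to all other elements. Reverse deletion then returns an optimum for every covering problem.

*Ties.* Constant scores with a clever weight-dependent tie-breaking rule would do the same. Ties can be ignored, however, if $\tau$ is a homeomorphism of $\mathbb R^E_+$. In that case, whenever $\pi$ is consistent with $\tau(w)$, the input $w$ is a limit of inputs whose scores strictly increase along $\pi$. A guarantee on tie-free inputs then extends to all inputs by continuity. By Lemma 12, condition (d) may equally be stated for such rankings and tie-free inputs.

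*Zero weights first.* Add a new element $a_S$ for each $S\in\mathcal M(E)$, and call a set feasible if it contains $S\cup\{a_S\}$ for some $S$. The old problem is a residual instance of the new one, so $\rho$ does not decrease. Give the old elements score 0, and give $a_S$ score $1+w\cdot S+w_{a_S}$. These scores are continuous, and reverse deletion returns an optimum.

*All optimal points.* Let $Q=\operatorname{conv}\mathcal F$, and suppose that $x^*$ is always a vertex. Then either $E\setminus L$ is feasible, or some $j\in L$ has $x^*_j=1$ and its unit vector is 1-effective at $x^*$. So FLR always attains ratio 1. Accordingly, Theorem 1 does not cover algorithms that rely on basic solutions, such as [10, 17].

We make no claim about randomized algorithms, or about blind algorithms that may lower prices.

### 4.7 Applications

Suppose that the automorphisms of $\mathcal F$ act transitively on $E$. Averaging over them in Corollary 2 gives
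$$\rho(\mathcal F)\ge|S|/|S'|\qquad\text{for all }S\in\mathcal M(E)\text{ and nonempty }S'\in\mathcal F.\tag{5}$$

#### 4.7.1 Steiner Tree

With $k\ge2$ terminals, the worst-case value of $\rho$ is exactly $2-2/k$. Asymptotically, this agrees with the bound of [21] for the stack model.

For the upper bound, contract $E\setminus L$ and weight each non-loop edge by its number of terminal endpoints. If $k'\ge2$ terminals remain, every minimal Steiner tree weighs between $k'$ and $2k'-2$ [5, Lemma 1].

For the lower bound, join the $k$ terminals completely to $k$ nonterminals. A star has $k$ edges, while an alternating path through all terminals is a minimal solution with $2k-2$ edges. Now apply (5).

#### 4.7.2 Set Cover

Let the universe have even size $m$, and let the available sets be all its subsets of size $m/2$. Two sets suffice for a cover. The $m/2+1$ sets that contain a fixed subset of size $m/2-1$ form a minimal cover. By (5), $\rho\ge(m+2)/4$. Thus none of the classes in Theorem 1 matches the logarithmic ratio of the greedy algorithm [11].

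#### 4.7.3 Survivable Network Design

For connectivity requirements up to $k$, Jain's rounding algorithm [17] has ratio 2. The multi-phase primal-dual algorithm of [13] has ratio $2(1+\frac12+\dots+\frac1k)$. Williamson and Shmoys [26] ask for a primal-dual 2-approximation. We show that the algorithms of Theorem 1 cannot guarantee any ratio below $2k$. This bound does not apply to multi-phase algorithms.

Let $N>4k^2$, and take vertices $s,t,u_1,\dots,u_N,v_1,\dots,v_N$. A *bundle* consists of $k$ parallel edges. Place a bundle of *inner edges* on each pair $u_iv_j$, and a bundle of *spokes* on each pair $su_i$ and $u_it$. We require $k$ edge-disjoint paths from $s$ to $t$, and a path from each $u_i$ to $s$. Consider three random solutions.

1. Choose $i$ and $j$ uniformly. Take the bundles $su_i$ and $u_it$, and one random edge from each bundle at $v_j$. The expectation $x$ equals $1/(kN)$ on inner edges and $1/N$ on spokes.
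2. Take all bundles along a uniformly random simple path $s,u,v,u,\dots,v,u,t$ that visits every $u_i$. The expectation $\mu'$ equals $2(N-1)/N^2$ on inner edges.
3. Take the bundles $su_1$ and $u_1t$, and one random spoke at every other $u_i$. The expectation $\mu''$ is at least $1/(2k)$ on spokes.

The last two solutions are minimal, because each of their edges either lies in an $s$–$t$ cut of size $k$ or is the only edge at some $u_i$.

Let $\eta=4k^2/N$ and $\mu=(1-\eta)\mu'+\eta\mu''$. On spokes, $\mu_e/x_e\ge\eta N/(2k)=2k$. On inner edges,
$$\frac{\mu_e}{x_e}=2k\Big(1-\frac1N\Big)\Big(1-\frac{4k^2}N\Big).$$
By Corollary 2, $\rho$ is at least this quantity, which tends to $2k$ as $N$ grows.

## 5 Maximization Problems

### 5.1 The Frameworks

Let $\mathcal F\subseteq2^E$ be any family in which every element belongs to some feasible set, and let $Q$ be a relaxation. Now $\mathrm{LP}(w)=\max_{x\in Q}w\cdot x$, and ratio $r$ means that $\mathrm{LP}(w)\le r\,w\cdot S$ for every output $S$.

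In this section we fix a decoder $D$, and let
$$\mathcal M_D(L)=\{D(\pi)\cap L: L\text{ is a final segment of }\pi\}.$$
Membership in $\mathcal M_D(L)$ plays the role of the property $\mathcal P$ in [5]. If $\mathcal F$ is closed under taking subsets, the usual choice is the *greedy decoder*. It scans the order backwards and adds each element that fits. For this decoder, $\mathcal M_D(L)$ consists of the maximal feasible subsets of $L$.

A vector $\delta\in\Delta_L$ is *$r$-effective for $L$ at $x$* if $\delta\cdot x\le r\,\delta\cdot S$ for all $S\in\mathcal M_D(L)$. It is *$r$-effective for $L$* if this holds at every $x\in Q$. Algorithms $\mathrm{LR}_D$ and $\mathrm{FLR}_D$ are LR and FLR with this notion of effectiveness and with $D$ in place of Rev. Summing over the steps as in (1) shows that they have ratio $r$.

An *$r$-obstruction* is now a nonempty set $L$ with points $\mu\in\operatorname{conv}\mathcal M_D(L)$ and $x\in Q$, such that $x_j>r\mu_j$ for all $j\in L$.

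**Theorem 4.** *For every decoder $D$ and every $r\ge1$, the following are equivalent.*

- **(a)** *$\mathrm{LR}_D$ can be carried out with parameter $r$ on every input.*
- **(b)** *$\mathrm{FLR}_D$ can be carried out with parameter $r$ for every $w$ and every optimal $x^*\in Q$.*
- **(c)** *For every $r'>r$, there is a ranking $\tau$ such that $(\tau,D)$ has ratio $r'$.*
- **(d)** *There is no $r$-obstruction.*

*If $D$ runs in polynomial time, then an efficient implementation of (b) yields a polynomial-time implementation of (a) whose weight functions depend only on $L$.*

**Proof.** As in Lemma 2, condition (a) says that every nonempty $L$ has an $r$-effective vector in $\Delta_L$. Fact 1, applied to the points $x-r\mu$, shows that this is equivalent to (d). Clearly (a) implies (b).

(b) ⇒ (d). Given $L$ and $x$, run $\mathrm{FLR}_D$ on the pair from the second part of Lemma 4. Its first vector satisfies $\delta\cdot x\le\delta\cdot x^*\le r\,\delta\cdot S$ for all $S\in\mathcal M_D(L)$. This excludes an obstruction.

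For the constructive claim, scale $\delta$ to a primitive integer vector $a$, and let $g(u)=a\cdot u-r\lceil a\cdot x/r\rceil$. Then $g(x)\le0$, and $a\cdot u-r\,a\cdot S\le g(u)$ for all $u$ and all $S\in\mathcal M_D(L)$. Apply Lemma 6 as in the proof of Lemma 7.

(a) ⇒ (c). Let $\delta\in\Delta_L$ be $r$-effective. Every element lies in a feasible set, so $\mathrm{LP}(\delta)\ge1/n$. Hence $\delta\cdot S\ge1/(rn)$ for all $S\in\mathcal M_D(L)$. With $\eta=(r'-r)/(rn^2)$,
$$\mathrm{LP}(\delta+\eta\mathbf 1_L)\le r\,\delta\cdot S+\eta n\le r'\,(\delta+\eta\mathbf 1_L)\cdot S.$$
Normalize these vectors and apply Lemma 12. Summing over the decomposition (4) shows that $(\tau,D)$ has ratio $r'$.

(c) ⇒ (d). Let $(\tau,D)$ have ratio $r'$, and take $\delta$ from Lemma 10. On input $\delta$, every member of $\mathcal M_D(L)$ is the intersection of a possible output with $L$. So $\delta$ is $r'$-effective, and there is no $r'$-obstruction. Since this holds for all $r'>r$, there is no $r$-obstruction. ∎

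### 5.2 An Application: Scheduling Split Intervals

In a *$t$-interval graph* each vertex is a given union of at most $t$ closed intervals, and two vertices are adjacent if they intersect. We seek an independent set of maximum weight, and we use the greedy decoder. Let $Q$ consist of the points $x\in[0,1]^E$ with $\sum_{v\ni p}x_v\le1$ for every right endpoint $p$.

We recall the argument of [4]. Fix $x\in Q$ and a nonempty $L$, and let $N[v]$ be the closed neighborhood of $v$ within $L$. Of two intersecting vertices, one contains a right endpoint of the other. Therefore
$$\sum_{v\in L}x_v\sum_{u\in N[v]}x_u\le2t\sum_{v\in L}x_v.$$
Hence some $v\in L$ satisfies $\sum_{u\in N[v]}x_u\le2t$. (This is trivial if $x$ vanishes on $L$.) Every maximal independent subset of $L$ meets $N[v]$, so the normalization of $\mathbf 1_{N[v]}$ is $2t$-effective at $x$.

This is an efficient implementation of $\mathrm{FLR}_D$. Theorem 4 turns it into a polynomial-time *standard* local ratio algorithm, and thus a standard primal-dual algorithm, with ratio $2t$. The ratio is that of [4]. The new feature is that the weight functions are mixtures of neighborhoods that can be computed without seeing the weights.
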